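# Time Skew and Universal Space-Time Sampling of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite sets of space-time samples determine the state of every linear network on a given connected graph, when the state matrix may vary in time and has norm at most $a$. Every subsystem must then be sampled, and the answer is governed by one geometric quantity, the *skew* $h$ of the sampling strategy. With one sample per subsystem, $h$ is the largest difference of time stamps across an edge. In general, it is the value of a mean-payoff game. The condition $ah<1/\mathrm e$ is sufficient, however long the sampling window is, and it is necessary up to a factor logarithmic in the number of samples. Both the constant and the logarithmic order are optimal. For dissipative networks, $ah<1/(4\mathrm e)$ gives a lower frame bound for the final state that does not depend on network size. For lossless networks with one sample per subsystem, size-independent frame bounds hold up to the sharp threshold $ah=1$. For a time-invariant network with an arbitrary sensor set, every observability frame survives sampling offsets that vary slowly enough along the graph. Finally, the least rate at which a shared channel can observe the whole time-varying class is $a$ times the graph bandwidth, up to polylogarithmic factors. On grids with $n$ nodes and fixed dimension $d$, this rate has exact order $an^{1-1/d}$.

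## I. Introduction

A large network is rarely measured all at once. Its sensors share a channel, are visited by a mobile collector, or are triggered by their neighbors. One round of measurements can last much longer than the time constants of the dynamics. A disturbance may then move from subsystems that have not yet been sampled to subsystems that already have, and leave no trace in the data. The designer needs to know, from the locations and times of the samples alone, when this can happen.

In [1], Mousavi, Sun and Motee express observability from space-time samples as a frame condition and pose the problem of characterizing the strategies that satisfy it. Most of their constructions use spectral information about the state matrix $\mathbf A$ or random sampling times. Their Theorem 4 uses neither: one sample per subsystem suffices if all samples lie in a window shorter than $(\ln 2)/\|\mathbf A\|$. In the theory of differential equations this is Nicoletti's boundary value problem, for which Lasota and Olech [2] found the optimal constant $\pi/2$. Thus a criterion based on window length alone requires the entire network to be read within about one time constant. In [3], observability under irregular sampling is obtained by counting zeros of exponential polynomials, with a number of sampling instants that grows with the state dimension. Kadec-type perturbation theorems for sampled orbits are proved in [4]. Recent density and perturbation criteria for dynamical frames appear in [5], [6], and nonuniform delay embeddings are studied in [7]. These criteria do not use the coupling graph. For the wave equation, by contrast, observability is described by whether the sensors intercept every ray [8]. We are not aware of an analogous criterion for finite sets of samples in a network.

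In this paper, we give such a criterion for the class of all networks, possibly time-varying, with a given graph and a given bound on $\|\mathbf A\|$. In Section IV, we define the skew of a sampling strategy and prove that it determines the tolerable coupling strength up to a logarithm. In Section V, we show that small skew also gives size-independent frame bounds in dissipative networks, and we find the sharp threshold for lossless networks sampled once per subsystem. Section VI gives a sufficient condition for time-invariant networks in which only some subsystems carry sensors. In Section VII, we determine the least sampling rate that observes the whole class, up to polylogarithmic factors in general and up to constants on grids. The window criteria of [1], [2] call for a rate of order $an$. Order $a$ suffices on a path, and order $a\sqrt n$ is necessary and sufficient on a square grid.

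Our proofs, which are collected in the Appendix, borrow several ideas. Finite propagation speed in lattice systems goes back to Lieb and Robinson [9], and conjugation by exponential weights to Combes and Thomas [10]. The lossless case uses a positive commutator argument in the spirit of Mourre [11].

## II. Mathematical Notations

Throughout, $\mathcal G$ is a connected undirected graph on $V=\{1,\dots,n\}$ with $n\ge2$. We write $i\sim j$ for adjacency and $\mathrm{dis}(i,j)$ for graph distance. A matrix $\mathbf B$ is *supported on* $\mathcal G$ if $b_{ij}=0$ unless $i=j$ or $i\sim j$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $[\mathbf X,\mathbf Y]=\mathbf{XY}-\mathbf{YX}$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\le\dots\le\lambda_n$. Integrals without limits are taken over $s\in\mathbb R$. Statements about time derivatives hold almost everywhere.

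## III. Problem Statement

For $a>0$, let $\mathfrak N(\mathcal G,a)$ be the class of networks

$$\dot x(s)=\mathbf A(s)\,x(s),\qquad s\in\mathbb R, \tag{1}$$

in which $\mathbf A$ is real and measurable, $\mathbf A(s)$ is supported on $\mathcal G$, and $\|\mathbf A(s)\|\le a$. The couplings need not be symmetric. A network is *dissipative* if $\mathbf A+\mathbf A^T\preceq0$ at all times, and *lossless* if $\mathbf A+\mathbf A^T=0$ at all times.

A sampling strategy is a finite set $\mathfrak S\subset V\times\mathbb R$. We put $\Theta_i=\{t\mid(i,t)\in\mathfrak S\}$ and denote the first and last sampling times by $t_-$ and $t_+$. The noiseless data are

$$y=[x_i(t)]_{(i,t)\in\mathfrak S}.$$

Let $\mathbf X(t)$ be the transition matrix defined by $x(t)=\mathbf X(t)x(t_+)$. Following [1], consider the family

$$\Phi(\mathbf A,\mathfrak S)=\big(\mathbf X(t)^Te_i\ \big|\ (i,t)\in\mathfrak S\big)$$

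and its frame matrix $\mathbf S$, which satisfies $\|y\|^2=x(t_+)^T\mathbf S\,x(t_+)$. The family is an *observability frame* if $\mathbf S\succ0$, that is, if no nonzero trajectory vanishes on $\mathfrak S$. This property does not depend on the choice of $t_+$ as reference time. For lossless networks, neither do the eigenvalues of $\mathbf S$.

**Definition 1.** A strategy is *$a$-universal* if $\Phi(\mathbf A,\mathfrak S)$ is an observability frame for every network in $\mathfrak N(\mathcal G,a)$. Its *margin* $a^*(\mathfrak S)$ is the supremum of all such $a$.

The estimator knows the network and the time stamps, but the strategy must be chosen from $\mathcal G$ and $a$ alone. Since the class contains $\mathbf A=0$, the following assumption is necessary for universality. It is in force everywhere except in Section VI.

**Assumption 1.** Every set $\Theta_i$ is nonempty.

Our *research problem* is to describe the universal strategies geometrically, to bound their estimation errors, and to find how slowly they can collect their samples.

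## IV. Characterization of Sampling Strategies

### A. The Skew of a Strategy

Assign a real number $c_{i,t}$ to every sample. The corresponding *profile* is the family of functions

$$\psi_i^c(s)=\min_{t\in\Theta_i}\big(c_{i,t}+|s-t|\big),\qquad i\in V. \tag{2}$$

**Definition 2.** The *skew* of $\mathfrak S$ is

$$h(\mathfrak S)=\inf_{c}\ \max_{i\sim j}\ \sup_{s\in\mathbb R}\ \big|\psi_i^c(s)-\psi_j^c(s)\big|.$$

The choice $c=0$ shows that the skew is at most the largest Hausdorff distance between the sampling times of two neighbors. If $\Theta_i=\{t_i\}$ for every $i$, then

$$h(\mathfrak S)=\max_{i\sim j}|t_i-t_j|, \tag{3}$$

because $|s-t_i|-|s-t_j|$ takes both values $\pm|t_i-t_j|$.

In general, the skew is the value of a mean-payoff game in the sense of [12]. A token sits on a sample $(i,t)$. An adversary names a neighbor $j$, and the designer moves the token to a sample $(j,t')$ at cost $|t-t'|$. The dynamic programming operator of this game is

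$$F(c)_{i,t}=\max_{j\sim i}\ \min_{t'\in\Theta_j}\big(c_{j,t'}+|t-t'|\big).$$

**Proposition 1.** *Let $h=h(\mathfrak S)$. There is a profile $\psi$ with the following properties.*

*(P1) $|\psi_i(s)-\psi_j(s)|\le h$ for all $i\sim j$ and all $s$.*

*(P2) For every $(i,t)\in\mathfrak S$, some $j\sim i$ satisfies $\psi_j(t)\ge\psi_i(t)+h$.*

*Moreover, every entry of $F^k(0)/k$ is within $n(t_+-t_-)/k$ of $h$.*

**Example 1.** On the path $1,\dots,3k$, sample subsystems $1,\dots,2k$ at time $0$ and subsystems $k+1,\dots,3k$ at time $L>0$. Every selection of one sample per subsystem has skew $L$. The full strategy has skew at most $L/(k+1)$. To see this, take $c_{k+m,0}=mL/(k+1)$ and $c_{k+m,L}=L-c_{k+m,0}$ for $1\le m\le k$, and $c=0$ elsewhere. Thus overlap in space compensates for separation in time.

### B. Skew and Universality

**Theorem 1.** *Let $\mathfrak S$ satisfy Assumption 1 and have skew $h$.*

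*(i) If $ah<1/\mathrm e$, then $\mathfrak S$ is $a$-universal.*

*(ii) Let $0<\ell\le h$, and suppose that no closed time interval of length $\ell$ contains more than $N$ samples. If $a\ell\ge4\ln(7N)$, then some time-varying network in $\mathfrak N(\mathcal G,a)$ has a nonzero trajectory that vanishes on $\mathfrak S$.*

*(iii) If every subsystem is sampled once and $ah\ge\pi/2$, then such a trajectory exists in a time-invariant lossless network of the class.*

*In particular, if $h>0$, then*

$$\frac1{\mathrm e}\ \le\ a^*(\mathfrak S)\,h(\mathfrak S)\ \le\ 4\ln\big(7|\mathfrak S|\big), \tag{4}$$

*and the upper bound improves to $\pi/2$ when $|\mathfrak S|=n$.*

Condition (i) does not involve the size of the network, its degrees, or the length of the sampling window.

**Proposition 2.** *Both sides of (4) are optimal in the following sense.*

*(i) For every $a>1/\mathrm e$, there are a graph, a strategy of skew $1$ with one sample per subsystem, and a time-invariant network with $\|\mathbf A\|\le a$ for which $\Phi(\mathbf A,\mathfrak S)$ is not a frame.*

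*(ii) For every $M\ge2$, there is a strategy with $M+3$ samples on a three-node path for which $a^*h\ge\frac14\ln M$.*

**Remark 1.** Consider a nonlinear network $\dot x=f(s,x)$, where $f$ is continuously differentiable and its Jacobian in $x$ is supported on $\mathcal G$ with norm at most $a$. The difference of two trajectories solves (1) with an averaged Jacobian. Hence, if $ah<1/\mathrm e$, distinct trajectories produce distinct samples. If the symmetric part of the Jacobian is negative semidefinite, Theorem 2 below also applies to this difference.

## V. Estimation Measures

Suppose that the samples are corrupted by independent $\mathcal N(0,\sigma^2)$ noise. The least-squares estimate of $x(t_+)$ has error covariance $\sigma^2\mathbf S^{-1}$. As in [1], we measure its quality by $\rho_d=\sigma\sqrt{\mathrm{Tr}\,\mathbf S^{-1}}$.

### A. Dissipative Networks

One might expect errors to accumulate as information is passed from one region of the network to the next. Small skew prevents this, however the samples are arranged.

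**Theorem 2.** *Let $\mathfrak S$ satisfy Assumption 1 and have skew at most $h>0$, where $ah<1/(4\mathrm e)$. Then every dissipative network in $\mathfrak N(\mathcal G,a)$ satisfies*

$$\lambda_1(\mathbf S)\ \ge\ \frac{1-4\mathrm e\,ah}{24},\qquad\text{and hence}\qquad\rho_d\le\sigma\sqrt{\frac{24\,n}{1-4\mathrm e\,ah}}.$$

For time-invariant lossless networks, [1, Theorem 7] gives $\rho_d\ge\sigma n/\sqrt{|\mathfrak S|}$. Every strategy with $O(n)$ samples and $ah\le1/(8\mathrm e)$ therefore attains this fundamental limit up to a constant factor.

### B. Lossless Networks

Suppose that $\Theta_i=\{t_i\}$, and put $\mathbf D=\mathrm{diag}(t_1,\dots,t_n)$. In a lossless network,

$$\frac{d}{ds}\langle x,\mathbf Dx\rangle=\langle x,[\mathbf D,\mathbf A]x\rangle.$$

So $\|[\mathbf D,\mathbf A]\|$ measures the speed at which energy can follow the sampling front, relative to the speed of that front.

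**Theorem 3.** *Let every subsystem be sampled once, with skew at most $h>0$. If a lossless network in $\mathfrak N(\mathcal G,a)$ satisfies $\|[\mathbf D,\mathbf A(s)]\|\le\kappa<1$ for all $s$, then*

$$\Big(1+\frac{ah\,(3+2ah)^2}{(1-\kappa)^2}\Big)^{-1}\mathbf I\ \preceq\ \mathbf S\ \preceq\ \Big(1+\frac{6\,ah}{(1-\kappa)^{3/2}}\Big)\mathbf I .$$

*If $ah<1$, the hypothesis holds with $\kappa=ah$ for every lossless network of the class.*

**Proposition 3.** *For every $a>1$, there are time-invariant lossless networks with $\|\mathbf A\|\le a$ on arbitrarily long paths, sampled once per subsystem with skew $1$, for which $\lambda_1(\mathbf S)=O(1/n)$. Thus the threshold $1$ in Theorem 3 cannot be increased.*

**Remark 2.** If $\mathbf A=\mathrm j\mathbf H$ is constant, with $\mathrm j=\sqrt{-1}$, the sampled normal modes are eigenvectors of the Hermitian pencil $\xi\mathbf I-\mathrm e^{\mathrm j\xi\mathbf D}\mathbf H\mathrm e^{-\mathrm j\xi\mathbf D}$. The hypothesis of Theorem 3 makes this pencil increasing in $\xi$. In this case, the qualitative basis property is closely related to the classical theory of monotone pencils [13]. Our proof does not use that theory.

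## VI. Construction of Observability Frames

We now drop Assumption 1 and fix one time-invariant network. The next result spreads any observability frame, including those constructed in [1], over time without adding samples.

**Theorem 4.** *Let $\mathbf A\in\mathfrak N(\mathcal G,a)$ be time-invariant. Let $\mathfrak S_0\subset\Omega\times[0,\tau]$, where $\Omega\subset V$, have at most $M$ samples per location, and suppose that for some $\alpha>0$*

$$\sum_{(i,t)\in\mathfrak S_0}\big(e_i^T\mathrm e^{\mathbf At}x_0\big)^2\ge\alpha\|x_0\|^2\qquad\text{for all }x_0\in\mathbb R^n.$$

*Put $K=\mathrm e^{a\tau}\sqrt{M/\alpha}$. Suppose that offsets $(d_i)_{i\in\Omega}$ satisfy*

$$|d_i-d_j|\le h\,\mathrm{dis}(i,j),\qquad 0<ah\le\frac1{64K^2(1+a\tau)}.$$

*Then $\mathfrak S=\{(i,t+d_i)\mid(i,t)\in\mathfrak S_0\}$ yields an observability frame. If the network is lossless, then also $\lambda_1(\mathbf S)\ge\alpha/20$.*

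When $K$ and $a\tau$ stay bounded, the admissible spread of the offsets grows in proportion to the largest distance between sensors.

## VII. Fundamental Limits and Tradeoffs

A strategy *has rate* $R$ if any two of its samples are at least $1/R$ apart in time, as on a shared channel. Let $R^*(\mathcal G,a)$ be the infimum of the rates of $a$-universal strategies. There is no restriction on their duration or on their number of samples.

We use three graph parameters. The *bandwidth* is

$$\mathrm{bw}(\mathcal G)=\min_{\pi}\max_{i\sim j}|\pi(i)-\pi(j)|,$$

where $\pi$ runs over permutations of $V$. The *local density* and the *isoperimetric peak* are

$$\mathrm{ld}(\mathcal G)=\max_{v,\ r\ge1}\frac{|B(v,r)|-1}{2r},\qquad \mathrm{ip}(\mathcal G)=\max_p\min_{|Y|=p}|\partial Y|.$$

Here $B(v,r)$ is the ball of integer radius $r$ around $v$, and $\partial Y$ is the set of vertices outside $Y$ with a neighbor in $Y$. Both are classical lower bounds for the bandwidth [14], [15].

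**Theorem 5.** *For the class $\mathfrak N(\mathcal G,a)$, which includes time-varying networks,*

$$\max\Big\{\frac{\mathrm{ip}(\mathcal G)-2}{\pi},\ \frac{\mathrm{ld}(\mathcal G)}{8\ln\big(4\,\mathrm{ld}(\mathcal G)+7\big)}\Big\}\ \le\ \frac{R^*(\mathcal G,a)}{a}\ \le\ \mathrm e\cdot\mathrm{bw}(\mathcal G).$$

*Every rate above $\mathrm e\,a\,\mathrm{bw}(\mathcal G)$ is achieved with exactly $n$ samples. A strategy with exactly $n$ samples needs rate at least $\frac2\pi a\,\mathrm{bw}(\mathcal G)$ even to observe all time-invariant lossless networks of the class.*

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every connected graph,*

$$\frac{c\,a\,\mathrm{bw}(\mathcal G)}{\ln^5(2n)}\ \le\ R^*(\mathcal G,a)\ \le\ \mathrm e\,a\,\mathrm{bw}(\mathcal G).$$

*For the grid $\{1,\dots,L\}^d$ with $d$ fixed, $R^*$ has exact order $a\,n^{1-1/d}$.*

Consequently, extra samples and extra time can lower the required rate by at most a polylogarithmic factor. By Theorem 2, a single pass at rate $8\mathrm e\,a\,\mathrm{bw}(\mathcal G)$ already gives $\lambda_1(\mathbf S)\ge1/48$ for every dissipative network of the class.

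## VIII. Discussion and Conclusion

Universal observability depends on how the sampling times of adjacent subsystems fit together. The skew measures this fit and can be computed by value iteration. It controls uniqueness, noise amplification in dissipative networks, and the required channel rate.

When subsystems are sampled more than once, our necessity results use time-varying networks. We do not claim them for the smaller class of time-invariant networks, whose analytic trajectories can make repeated samples more informative. The networks in Theorem 1(ii) also need not be dissipative. The constant $1/(4\mathrm e)$ in Theorem 2 is not claimed to be optimal, and Theorem 4 is only a sufficient condition. The exact order of $R^*$ for a general graph remains open.

## Appendix: Proofs of the Results

We begin with two estimates that are used repeatedly.

**Lemma 1.** *Let $\mathbf B$ be supported on $\mathcal G$, and let $\mathbf\Gamma=\mathrm{diag}(\gamma_i)$ be real with $|\gamma_i-\gamma_j|\le\theta$ for $i\sim j$, where $\theta>0$. Then:*

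*(a) $\|[\mathbf\Gamma,\mathbf B]\|\le\theta\|\mathbf B\|$.*

*(b) $\|\mathrm e^{\mathbf\Gamma}\mathbf B\mathrm e^{-\mathbf\Gamma}-\mathbf B\|\le(\mathrm e^\theta-1)\|\mathbf B\|$.*

*(c) $[\tanh\mathbf\Gamma,\mathbf B]=(\operatorname{sech}\mathbf\Gamma)\,\tilde{\mathbf B}\,(\operatorname{sech}\mathbf\Gamma)$, where $\tilde{\mathbf B}$ is supported on $\mathcal G$ and*

$$\|\tilde{\mathbf B}\|\le\frac{\sinh\theta}{\theta}\,\|[\mathbf\Gamma,\mathbf B]\|\le\sinh(\theta)\,\|\mathbf B\|.$$

*Proof:* Bernstein's inequality [16, Ch. 11] states that an exponential sum $g$ with real frequencies in $[-\theta,\theta]$ satisfies $|g'(0)|\le\theta\sup_{\mathbb R}|g|$. Apply it to $g(r)=v^T\mathrm e^{\mathrm jr\mathbf\Gamma}\mathbf B\mathrm e^{-\mathrm jr\mathbf\Gamma}u$ for unit vectors $u,v$. This gives (a).

The map $\mathrm{ad}:\mathbf B\mapsto[\mathbf\Gamma,\mathbf B]$ therefore acts with norm at most $\theta$ on the matrices supported on $\mathcal G$. Part (b) follows from $\mathrm e^{\mathbf\Gamma}\mathbf B\mathrm e^{-\mathbf\Gamma}=\exp(\mathrm{ad})\mathbf B$. For (c), the identity $\tanh u-\tanh v=\sinh(u-v)\operatorname{sech}u\operatorname{sech}v$ gives $\tilde{\mathbf B}=\sinh(\mathrm{ad})\mathbf B$, and we bound the power series term by term. ∎

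**Lemma 2.** *Let $\psi$ be a profile. Let $\Psi_1,\dots,\Psi_n$ be Lipschitz functions with $\dot\psi_i\dot\Psi_i\ge m$, and with $|\Psi_i-\Psi_j|\le1$ for $i\sim j$. If $m>\mathrm ea$, then every trajectory of every network in $\mathfrak N(\mathcal G,a)$ satisfies*

$$(m-\mathrm ea)\int\sum_i\mathrm e^{-2\Psi_i}x_i^2\ \le\sum_{(i,t)\in\mathfrak S}\mathrm e^{-2\Psi_i(t)}x_i(t)^2 .$$

*Proof:* By (2), $\dot\psi_i$ is a step function with values $\pm1$. It equals $-1$ before $t_-$ and $+1$ after $t_+$, and it jumps upward only at points of $\Theta_i$. Put $z_i=\mathrm e^{-\Psi_i}x_i$. Since $m>a$, these functions decay exponentially at $\pm\infty$. Integrating over the intervals on which $\dot\psi_i$ is constant, an upward jump at $t$ contributes $-z_i(t)^2$ and a downward jump contributes $+z_i(t)^2$. Hence

$$\int\dot\psi_i\,z_i\dot z_i\ \ge\ -\sum_{t\in\Theta_i}z_i(t)^2 .$$

With $\mathbf\Psi=\mathrm{diag}(\Psi_i)$, we have $\dot z=-\dot{\mathbf\Psi}z+\mathrm e^{-\mathbf\Psi}\mathbf A\mathrm e^{\mathbf\Psi}z$. Lemma 1(b) gives $\sum_i\dot\psi_iz_i\dot z_i\le-(m-\mathrm ea)\|z\|^2$. The two inequalities prove the lemma. ∎

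***Proof of Proposition 1:*** We use the standard vanishing discount argument. The map $F$ preserves order and commutes with the addition of constants, so it is nonexpansive in the maximum norm. Put $\tau=t_+-t_-$. For $0<\beta<1$, the contraction $\beta F$ has a fixed point $b$. Since $0\le F(0)\le\tau$, we have $0\le b\le\beta\tau/(1-\beta)$, and so

$$0\le F(b)-b=\frac{1-\beta}{\beta}\,b\le\tau. \tag{5}$$

Let $m_i=\min_tb_{i,t}$. Evaluating (5) where this minimum is attained gives $m_j\le m_i+\tau$ for $j\sim i$. Also $b_{i,t}\le F(b)_{i,t}\le\max_jm_j+\tau$. By connectedness, $\max b-\min b\le n\tau$.

Let $\beta\to1$. Along a subsequence, $b-\min b$ converges to a vector $c$ with $0\le c\le n\tau$, and the vector in (5) converges to a constant $\eta$. Thus $F(c)=c+\eta$.

Put $\psi=\psi^c$. For $j\sim i$ and $t\in\Theta_i$, we have $\psi_j(t)\le c_{i,t}+\eta$. As $\psi_j$ is 1-Lipschitz, it follows that $\psi_j\le\psi_i+\eta$ everywhere. The neighbor that attains the maximum in $F(c)_{i,t}$ satisfies $\psi_j(t)=c_{i,t}+\eta\ge\psi_i(t)+\eta$. So (P1) and (P2) hold with $\eta$ in place of $h$, and $h\le\eta$.

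Conversely, suppose that the profile of $c'$ varies by at most $h'$ across edges. Then $F(c')\le c'+h'$. Put $m=\max(c-c')$. We obtain

$$c+\eta=F(c)\le F(c')+m\le c'+h'+m.$$

At an index where $c-c'=m$, this gives $\eta\le h'$. Therefore $\eta=h$. The last assertion follows by applying $F^k$ to $c-n\tau\le0\le c$. ∎

***Proof of Theorem 1:*** (i) Choose $h'>h$ with $\mathrm eah'<1$, and let $\psi$ be the profile of Proposition 1. Lemma 2 applies with $\Psi=\psi/h'$ and $m=1/h'$. It shows that $y=0$ forces $x=0$.

(ii) Let $\psi$ again be the profile of Proposition 1. We construct a trajectory

$$x_i(s)=g_i(s)\,\mathrm e^{\lambda\psi_i(s)},\qquad\lambda=\frac4\ell\ln(4N),$$

where $g_i$ is a cutoff that vanishes on $\Theta_i$.

Each interval $[k\ell/8,(k+1)\ell/8]$, $k\in\mathbb Z$, contains an open interval of length $\ell/(16N)$ that is free of samples. Let $m_k$ be its midpoint. The cell $I_k=[m_k,m_{k+1}]$ has length at most $\ell/4$, and its samples are at distance at least $\ell/(32N)$ from its endpoints.

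Let $V_k$ be the set of subsystems sampled in $I_k$, so that $|V_k|\le N$. By (P2) and the Lipschitz property, each $i\in V_k$ has a neighbor $j(i)$ with

$$\psi_{j(i)}-\psi_i\ge\ell/2\quad\text{throughout }I_k. \tag{6}$$

Order $V_k$ by increasing values of $\psi_i(m_k)$. By (6), either $j(i)\notin V_k$ or $j(i)$ comes after $i$.

On $I_k$, put $g_i=1$ for $i\notin V_k$. For $i\in V_k$, lower the functions $g_i$ linearly from $1$ to $0$, one at a time and in the chosen order, during consecutive slots of length $\ell/(32N^2)$ that start at $m_k$. Raise them back to $1$ in the reverse order, during slots of the same length that end at $m_{k+1}$. Then $x$ vanishes on $\mathfrak S$, and $x(m_k)\ne0$.

At any time, at most one $g_i$ is changing, and during its change $g_{j(i)}=1$. Hence $x$ solves (1) with diagonal entries $\lambda\dot\psi_i$ and at most one nonzero off-diagonal entry,

$$a_{i,j(i)}=\dot g_i\,\mathrm e^{\lambda(\psi_i-\psi_{j(i)})}.$$

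By (6), its modulus is at most $32N^2\ell^{-1}\mathrm e^{-\lambda\ell/2}=2/\ell$. Therefore

$$\|\mathbf A(s)\|\le\frac{4\ln(4N)+2}{\ell}\le\frac{4\ln(7N)}{\ell}\le a.$$

(iii) By (3), some edge has $|t_i-t_j|=h$. Put $\omega=\pi/(2h)\le a$, and take $x_i=\sin\omega(s-t_i)$, $x_j=\cos\omega(s-t_i)$, with all other components zero. This trajectory of a planar rotation vanishes on $\mathfrak S$.

Finally, (4) follows from (i) and from (ii) with $\ell=h$ and $N=|\mathfrak S|$. ∎

***Proof of Proposition 2:*** (i) We close a feedback loop around two chains of Abel polynomials (see [16] for these polynomials). Take subsystems $1,\dots,k$ with $t_j=j$ and

$$x_j(s)=a^{j-1}\,\frac{(s-j)\,s^{j-1}}{j!}.$$

Then $x_j(t_j)=0$, $\dot x_1=1$, and $\dot x_j=ax_{j-1}$ for $j\ge2$. Add two subsystems $p,q$ with $t_p=k$ and $t_q=k+1$, defined by $\dot x_p=\dot x_q=\frac a2x_k$ and $x_p(t_p)=x_q(t_q)=0$. Their difference is the constant

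$$x_p-x_q=\gamma:=\frac a2\int_k^{k+1}x_k\ \ge\ \frac{a^kk^{k-1}}{4\,k!}.$$

Since $\mathrm ea>1$, Stirling's formula shows that $\gamma\to\infty$ as $k\to\infty$.

Add a mirror copy $v'$ of every subsystem $v$, with $x_{v'}(s)=x_v(k+1-s)$ and $t_{v'}=k+1-t_v$. The copies obey the same equations with reversed signs. The two inhomogeneous equations can now be written as

$$\dot x_1=\frac{x_{p'}-x_{q'}}{\gamma},\qquad\dot x_{1'}=-\frac{x_p-x_q}{\gamma}.$$

We have obtained a time-invariant network with a nonzero trajectory that vanishes at all samples. The time stamps of coupled subsystems differ by at most $1$, with equality along the chains. Up to permutations of rows and columns, $\mathbf A$ is block diagonal, with blocks of norms $a$, $a/\sqrt2$ and $\sqrt2/\gamma$. Thus $\|\mathbf A\|=a$ for large $k$.

(ii) On the path $1\sim2\sim3$, let $\Theta_1=\{0\}$, $\Theta_3=\{1\}$ and $\Theta_2=\{0,1/M,\dots,1\}$. For every profile, $\psi_1-\psi_3$ ranges over an interval of length $2$. Hence $h\ge1/2$.

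Suppose that $y=0$, and put $\mu=\max_{[0,1]}\|x\|$. On $[0,1]$ we have $|x_2|\le a\mu/(2M)$. Gronwall's inequality gives $|x_1|,|x_3|\le(\mathrm e^a-1)\max_{[0,1]}|x_2|$. Thus $\mu\le a\mathrm e^a\mu/M$. For $a=\frac12\ln M$, this forces $\mu=0$, so $a^*\ge\frac12\ln M$. ∎

***Proof of Theorem 2:*** The weights $\mathrm e^{-\psi_i/h}$ may differ exponentially across the network, so Lemma 2 does not directly give a uniform bound. We construct bounded weights, together with a moving cutoff whose energy gain these weights control. We may set $\mathbf A=0$ outside $[t_-,t_+]$.

*Step 1: the weights.* Let $\psi$ be the profile of Proposition 1. Define

$$p_i(s)=\min_{r\ge0}\Big(\psi_i(s-r)+\frac r2\Big),\qquad q_i(s)=\min_{r\ge0}\Big(\psi_i(s+r)+\frac r2\Big).$$

These functions are 1-Lipschitz, are at most $\psi_i$, and vary by at most $h$ across edges. Their minimum equals $\min_u(\psi_i(u)+|s-u|/2)$, which is $\frac12$-Lipschitz. Put $\lambda=1/(2h)$ and

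$$\Psi_i=\lambda\big(\psi_i-\min(p_i,q_i)\big)\ge0,\qquad\gamma_i=\lambda(q_i-p_i).$$

Both families vary by at most $1$ across edges, and $\dot\psi_i\dot\Psi_i\ge\lambda/2$. Lemma 2 gives

$$\int\sum_i\mathrm e^{-2\Psi_i}x_i^2\ \le\ \frac{2\,\|y\|^2}{\lambda\,(1-4\mathrm eah)}. \tag{7}$$

*Step 2: a dichotomy.* The function $p_i(s)-s/2$ is the running minimum of $\psi_i(s)-s/2$. So $\dot p_i=1/2$ wherever $p_i<\psi_i$. Similarly, $\dot q_i=-1/2$ wherever $q_i<\psi_i$. If one of these strict inequalities fails, then $\max(p_i,q_i)=\psi_i$. Consequently, for each $i$ and $s$,

$$\dot\gamma_i=-\lambda\qquad\text{or}\qquad|\gamma_i|=\Psi_i. \tag{8}$$

In all cases $\dot\gamma_i\le2\lambda$. For large $s$, we have $q_i(s)=\psi_i(s)=s+\text{const}$ and $p_i(s)\le\psi_i(0)+s/2$. Hence $\gamma_i\to+\infty$ as $s\to+\infty$. Symmetrically, $\gamma_i\to-\infty$ as $s\to-\infty$.

*Step 3: energy balance.* Put $\mathbf\Gamma=\mathrm{diag}(\gamma_i)$, $\mathbf P=\frac12(\mathbf I+\tanh\mathbf\Gamma)$ and $v=\mathbf P^{1/2}(\operatorname{sech}\mathbf\Gamma)x$. Dissipativity gives $\langle\mathbf Px,\mathbf{AP}x\rangle\le0$. With $\tilde{\mathbf A}$ as in Lemma 1(c),

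$$\frac d{ds}\|\mathbf Px\|^2\le2\langle\mathbf Px,\dot{\mathbf P}x\rangle+2\langle\mathbf Px,[\mathbf P,\mathbf A]x\rangle=\langle v,\dot{\mathbf\Gamma}v\rangle+\langle v,\mathbf P^{1/2}\tilde{\mathbf A}\mathbf P^{-1/2}v\rangle .$$

The function $u\mapsto\frac12\ln(1+\tanh u)$ is 1-Lipschitz. Parts (b) and (c) of Lemma 1 therefore give

$$\|\mathbf P^{1/2}\tilde{\mathbf A}\mathbf P^{-1/2}\|\le\mathrm e\sinh(1)\,a\le2\mathrm ea\le\lambda.$$

Using (8) and $v_i^2\le4\mathrm e^{-2|\gamma_i|}x_i^2$, we obtain

$$\frac d{ds}\|\mathbf Px\|^2\le\sum_i(\dot\gamma_i+\lambda)v_i^2\le12\lambda\sum_i\mathrm e^{-2\Psi_i}x_i^2 .$$

The quantity $\|\mathbf Px\|^2$ tends to $0$ at $-\infty$ and to $\|x(t_+)\|^2$ at $+\infty$. Integration and (7) give $\|x(t_+)\|^2\le24\|y\|^2/(1-4\mathrm eah)$. ∎

***Proof of Theorem 3:*** The last assertion is Lemma 1(a). The norm $\|x\|$ is constant in time. Define

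$$E=\sum_i\int_{t_i-h}^{t_i+h}x_i^2.$$

*Step 1: flux through the sampling front.* Let $\mathbf Q(s)$ project onto the coordinates with $t_i\le s$. The function $\|\mathbf Qx\|^2$ starts at $0$ and ends at $\|x\|^2$, and its jumps add up to $\|y\|^2$. Between jumps, its derivative is $2\langle\mathbf Qx,\mathbf A(\mathbf I-\mathbf Q)x\rangle$. This expression involves only coordinates with $|t_i-s|\le h$, so its modulus is at most $a\sum_{|t_i-s|\le h}x_i^2$. Hence

$$\big|\,\|x\|^2-\|y\|^2\big|\le aE. \tag{9}$$

*Step 2: the lower bound.* Put $u_i(s)=x_i(t_i)\,\mathrm e^{-|s-t_i|/h}$ and $w=x-u$. Then $w_i(t_i)=0$ and $\dot w=\mathbf Aw+f$, where $f=\mathbf Au-\dot u$. Direct integration gives

$$\|u\|_{L^2}=\sqrt h\,\|y\|,\qquad\|f\|_{L^2}\le\frac{1+ah}{\sqrt h}\,\|y\|.$$

The function $w$ is bounded and Lipschitz. So $z_i=w_i/(t_i-s)$ is bounded and square integrable, and $J=\sum_iw_i^2/(t_i-s)$ extends to a Lipschitz function on $\mathbb R$ that vanishes at $\pm\infty$. Since $w=(\mathbf D-s\mathbf I)z$ and $\mathbf A$ is skew-symmetric,

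$$\dot J=\|z\|^2+2\langle z,\dot w\rangle=\big\langle z,(\mathbf I-[\mathbf D,\mathbf A])z\big\rangle+2\langle z,f\rangle .$$

Integration gives $(1-\kappa)\|z\|_{L^2}\le2\|f\|_{L^2}$. Therefore

$$\sqrt E\le h\|z\|_{L^2}+\|u\|_{L^2}\le\frac{3+2ah}{1-\kappa}\,\sqrt h\,\|y\| .$$

Together with (9), this proves the lower frame bound.

*Step 3: the upper bound.* For $\lambda>0$, put $\mathbf\Gamma=\lambda(s\mathbf I-\mathbf D)$ and $\zeta=(\operatorname{sech}\mathbf\Gamma)x$. Integrating the derivative of $\langle x,(\tanh\mathbf\Gamma)x\rangle$ and using Lemma 1(c), we find

$$2\|x\|^2=\int\big\langle\zeta,(\lambda\mathbf I+\tilde{\mathbf A})\zeta\big\rangle. \tag{10}$$

Choose $\lambda=\mu/h$ with $\mu=\sqrt{1-\kappa}$. Then $\|\tilde{\mathbf A}\|\le\kappa\sinh(\mu)/h$. Since $\sinh\mu\le\mu+\mu^3/5$ on $[0,1]$, we have $\mu-\kappa\sinh\mu\ge4\mu^3/5$. Thus

$$E\le\cosh^2(1)\int\|\zeta\|^2\le\frac{5\cosh^2(1)\,h}{2\mu^3}\,\|x\|^2\le\frac{6h}{\mu^3}\,\|x\|^2 .$$

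The upper frame bound follows from (9). ∎

***Proof of Proposition 3:*** It suffices to treat $1<a\le\pi/2$. On the path $-L,\dots,L$, take $t_j=j$ and $\dot x_j=\frac a2(x_{j-1}-x_{j+1})$, omitting the missing terms at the ends. This network is lossless and has norm at most $a$.

Since $a>1$, the equation $\omega=a\sin\omega$ has a root in $(0,\pi/2]$. Put $v=a\cos\omega=\omega\cot\omega\in[0,1)$. Choose a smooth function $g\ne0$ supported in $|r|<(1-v)/2$, and consider the wave packet

$$\xi_j(s)=g\Big(\frac{j-vs}{L}\Big)\sin\big(\omega(s-j)\big),\qquad|s|\le L+1 .$$

It vanishes at every sample. For large $L$, it also vanishes when $|j|\ge L$. By Taylor's formula and the choice of $\omega$ and $v$, every component of $\dot\xi-\mathbf A\xi$ is $O(L^{-2})$. Hence $\|\dot\xi-\mathbf A\xi\|=O(L^{-3/2})$.

Let $x$ be the trajectory with $x(0)=\xi(0)$, and put $w=x-\xi$. The flow is orthogonal, so $\|w\|$ and $\|\dot w\|$ are $O(L^{-1/2})$ for $|s|\le L+1$. It follows that

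$$\|y\|^2=\sum_jw_j(j)^2\le\sum_j\int_j^{j+1}\big(2w_j^2+\dot w_j^2\big)=O(1).$$

On the other hand, $\|x(0)\|^2/L\to\frac12\int g^2>0$. ∎

***Proof of Theorem 4:*** Extend the offsets to $V$ by $d_i=\min_{j\in\Omega}(d_j+h\,\mathrm{dis}(i,j))$. They then vary by at most $h$ across edges.

For a matrix $\mathbf B$, let $\mathbf T(\mathbf B)$ have the rows $e_i^T\mathrm e^{\mathbf Bt}$ for $(i,t)\in\mathfrak S_0$. We can write $\mathbf T(\mathbf B)=\sum_k\mathbf U^k\mathbf C\mathbf B^k/k!$, where $\mathbf U$ is the diagonal matrix of sampling times and $\mathbf C$ has the rows $e_i^T$. Since $\|\mathbf U\|\le\tau$ and $\|\mathbf C\|\le\sqrt M$,

$$\|\mathbf T(\mathbf A)\|\le K\sqrt\alpha,\qquad\|\mathbf T(\mathbf B)-\mathbf T(\mathbf A)\|\le K\sqrt\alpha\,\big(\mathrm e^{\tau\|\mathbf B-\mathbf A\|}-1\big). \tag{11}$$

In particular, $K\ge1$.

Put $\lambda=8aK$ and $\theta=\lambda h\le1/(8K(1+a\tau))$. Let $\mathbf W(s)=\mathrm{diag}(\mathrm e^{-\lambda|s-d_i|})$, $\mathbf B=\mathbf{WAW}^{-1}$ and $z=\mathbf Wx$. Lemma 1(b) gives $\|\mathbf B-\mathbf A\|\le2a\theta$. Hence $\|\mathbf B\|\le5a/4$ and $\tau\|\mathbf B-\mathbf A\|\le1/(4K)$. By (11),

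$$\|\mathbf T(\mathbf B)-\mathbf T(\mathbf A)\|\le\frac{\sqrt\alpha}2,\qquad\|\mathbf T(\mathbf B)\mathbf B\|\le2aK\sqrt\alpha .$$

The vector $Z=\mathbf T(\mathbf B)z$ therefore satisfies

$$\|Z\|\ge\frac{\sqrt\alpha}2\|z\|,\qquad\|\mathbf T(\mathbf B)\mathbf Bz\|\le\frac\lambda2\|Z\|.$$

Its entries are $Z_{i,t}(s)=\mathrm e^{-\lambda|s-d_i|}x_i(s+t)$. They decay exponentially, because $\lambda>a$, and

$$\dot Z_{i,t}=-\lambda\operatorname{sgn}(s-d_i)\,Z_{i,t}+\big(\mathbf T(\mathbf B)\mathbf Bz\big)_{i,t}.$$

Multiply by $\operatorname{sgn}(s-d_i)Z_{i,t}$, integrate, and sum over $\mathfrak S_0$. The left side becomes $-\|y\|^2$, where $y$ is the data vector of the shifted strategy. Thus $\frac\lambda2\int\|Z\|^2\le\|y\|^2$, and

$$\int\|z\|^2\le\frac{8\|y\|^2}{\alpha\lambda}.$$

This proves the frame property.

If the network is lossless, apply (10) with $\mathbf D=\mathrm{diag}(d_i)$. Here $\|\tilde{\mathbf A}\|\le a\sinh\theta\le\lambda/4$ and $\|\zeta\|\le2\|z\|$. Hence $2\|x\|^2\le5\lambda\int\|z\|^2\le40\|y\|^2/\alpha$. ∎

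***Proof of Theorem 5:*** *Strategies with $n$ samples.* Sample the subsystems at intervals $1/R$, in an order that attains the bandwidth. By (3), the skew is $\mathrm{bw}(\mathcal G)/R$, so Theorem 1(i) gives the upper bound. Conversely, ordering the subsystems by their time stamps shows that every strategy with $n$ samples and rate $R$ has skew at least $\mathrm{bw}(\mathcal G)/R$. The last assertion then follows from Theorem 1(iii).

Now let $\mathfrak S$ be any $a$-universal strategy with rate $R$ and skew $h$.

*Local density.* Let $\psi$ be the profile of Proposition 1. Fix a ball $B(v,r)$, and let $s_0$ minimize $\psi_v$. For $i\in B(v,r)$, let $t\in\Theta_i$ attain the minimum in (2) at $s=s_0$. By (P1),

$$|s_0-t|\le\psi_i(s_0)-\psi_i(t)\le\psi_v(s_0)-\psi_v(t)+2rh\le2rh .$$

So every subsystem of the ball is sampled within one interval of length $4rh$, which implies $|B(v,r)|-1\le4rhR$. Hence $h\ge\ell:=\mathrm{ld}(\mathcal G)/(2R)$.

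An interval of length $\ell$ contains at most $N=\lfloor\mathrm{ld}(\mathcal G)/2\rfloor+1$ samples. Theorem 1(ii) gives $a\ell<4\ln(7N)\le4\ln(4\,\mathrm{ld}(\mathcal G)+7)$, which is the claimed bound.

*Isoperimetric peak.* We use a counting argument familiar from graph searching. Starting before $t_-$, divide time into closed rounds of length $\pi/(2a)$. The set $S_m$ of subsystems sampled in round $m$ has at most $k=\lfloor\pi R/(2a)\rfloor+1$ elements. During this round, the state $e_i$ with $i\notin S_m$ can remain fixed. It can also be rotated, at angular speed $a$, into $e_j$ for any neighbor $j\notin S_m$. In both cases all samples of the round are zero.

Let $X_m$ be the set of $i$ for which $e_i$ can be reached in this way at the start of round $m$, with $X_0=V$. Suppose that $2k\le\mathrm{ip}(\mathcal G)$, and let $p$ attain the maximum defining $\mathrm{ip}(\mathcal G)$. Then $|X_0|\ge p+k$. If $|X_m|\ge p+k$, choose $Y\subset X_m\setminus S_m$ with $|Y|=p$. We obtain

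$$|X_{m+1}|\ge|(Y\cup\partial Y)\setminus S_m|\ge p+\mathrm{ip}(\mathcal G)-k\ge p+k .$$

So some nonzero trajectory avoids every sample, which contradicts universality. Hence $\mathrm{ip}(\mathcal G)<2k\le\pi R/a+2$. ∎

***Proof of Corollary 1:*** Feige [15] proved that every graph on $n$ vertices has bandwidth

$$O\big(\mathrm{ld}(\mathcal G)\,(\log n)^3\sqrt{\log n\,\log\log n}\big).$$

In particular, $\mathrm{bw}(\mathcal G)\le C\,\mathrm{ld}(\mathcal G)\ln^4(2n)$ for an absolute constant $C$. Since $\frac12\le\mathrm{ld}(\mathcal G)\le n$, the first claim follows from Theorem 5. That theorem also shows that $R^*/a$ is bounded below by a positive absolute constant.

For the grid, the lexicographic order gives $\mathrm{bw}\le L^{d-1}$. Connect each ordered pair of vertices by the route that corrects the coordinates one after another. Each vertex lies on at most $dL^{d+1}$ routes. If $|Y|=\lfloor n/2\rfloor$, at least $n^2/5$ routes lead from $Y$ to its complement, and each of them meets $\partial Y$. Therefore $\mathrm{ip}\ge L^{d-1}/(5d)$. Theorem 5, together with the constant lower bound above, gives the second claim. ∎
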